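\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{result}[theorem]{Result}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\Echo}{\mathsf{Echo}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\title{Certifying Gibbs states from time evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

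\begin{abstract}
For how long must one run the dynamics of an unknown $k$-local Hamiltonian on $n$ qubits to certify its Gibbs state, at inverse temperature $\beta$ and to error $\eps$ in trace norm? For every constant $k\ge2$ we determine the answer up to constant factors, both at high temperature and in the worst case.

\textbf{High temperature.} For every target above a constant temperature, the optimal evolution time is $\Theta(\beta(n^{k/2-1}+1/\eps))$. It is independent of $n$ for Ising ($2$-local) Hamiltonians and for no larger $k$. The proof rests on a Bonami Lemma for thermal states.

\textbf{All temperatures.} For the hardest target, the optimal evolution time is $\Theta(\beta(n^{k/2}+n^{\lfloor k/2\rfloor/2}/\eps)/\log n)$. For Ising Hamiltonians this is $\Theta(\beta(n+\sqrt n/\eps)/\log n)$.

\textbf{Time reversal.} If the dynamics can also be run backwards, then $O(\beta(n^{k/2}+1/\eps))$ suffices. Hence time reversal gives a polynomial advantage already for Ising Hamiltonians.
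\end{abstract}

\section{Introduction}
A quantum simulator is programmed through its Hamiltonian, but it is often used for what that Hamiltonian does in equilibrium. Bluhm, Caro, Escudero Guti\'errez, Oufkir and Rouz\'e \cite{BCE25} gave two ways of checking such a device against a target Ising Hamiltonian. Given the time evolution, they certify the Hamiltonian in normalized Frobenius norm in time $\widetilde O(1/\eps)$, whatever the number of qubits. Given copies of the Gibbs state, they certify that state in trace norm with $\widetilde O(n^4\beta^2/\eps^4)$ copies.

We study the task of their second result with the access of their first: \emph{how much evolution time is needed to certify a Gibbs state?} Such a test validates all equilibrium predictions of a device without waiting for the device to thermalize. The difficulty is that the Frobenius norm averages over all states. It can overlook a tiny fraction of them that dominates the Gibbs state.

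Work on certification from dynamics has so far measured the error on the Hamiltonian itself \cite{GJW25,BCE25,BCE26,ST26,ELZ26}. In Frobenius norm, time $\Theta(1/\eps)$ is now known to be optimal for every constant $k$ \cite{BCE26}. Converting norms turns this into a Gibbs state test with evolution time $O(\beta n^{k/2}/\eps)$, by \eqref{eq:opF} and \eqref{eq:lip} below. This is the best bound we know from earlier work. We improve it at every temperature and prove matching lower bounds.

\subsection{Results and Technical Overview}
Let $H$ and $H_0$ be traceless $k$-local Hamiltonians on $n$ qubits, with no geometric restrictions, and let $\rho_H(\beta)=e^{-\beta H}/\Tr[e^{-\beta H}]$. As in \cite{BCE25}, ``Ising'' means $2$-local. An algorithm knows $H_0$ and may query $e^{-itH}$ for $t\ge0$. It must decide whether
\[
\rho_H(\beta)=\rho_{H_0}(\beta)\qquad\text{or}\qquad\norm{\rho_H(\beta)-\rho_{H_0}(\beta)}_{\tr}\ge\eps .
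\]
The first case is equivalent to $H=H_0$. We write $T_k(H_0,\beta,\eps)$ for the optimal total evolution time. Throughout, $n\ge k\ge2$ and $\eps\in(0,1/16]$, and implicit constants depend only on $k$. We abbreviate
\[
A=\beta H_0,\qquad W=\beta(H-H_0),\qquad \rho=\rho_{H_0}(\beta),\qquad\rho_W=\rho_H(\beta).
\]

\subsubsection{Certification at high temperature}
The local strength of $A=\sum_Pa_PP$ is $\norm{A}_{\loc}=\max_i\sum_{P:P_i\ne I}|a_P|$. We call $A$ \emph{weak} if it is traceless, $k$-local and satisfies $\norm{A}_{\loc}\le1/(30k\cdot42^k)$. Our first result holds for each weak target individually (see Theorems~\ref{thm:high} and~\ref{thm:lower}).

\begin{result}\label{res:high}
If $\beta H_0$ is weak, then
\[
T_k(H_0,\beta,\eps)=\Theta\big(\beta\,(n^{k/2-1}+1/\eps)\big).
\]
In particular, Ising Gibbs states are certified in time $\Theta(\beta/\eps)$. The algorithm makes $O(1)$ experiments on stabilizer states and uses no ancillas.
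\end{result}

Only the target is assumed to be weak. The unknown $H$ may be strongly and densely coupled.

The proof in \cite{BCE25} fails for $k>2$ because the Bonami Lemma leads to the divergent series $\sum_lx^l\,l^{kl/2}/l!$, and its authors asked whether this reflects a real difference between $k=2$ and $k>2$. For the Frobenius norm it does not \cite{BCE26}. Result~\ref{res:high} shows that for Gibbs states it does. In imaginary time the same series bounds a partition function, and its divergence signals a phase transition. Indeed, a term $n^{1-k}(\sum_i\pm Z_i)^k$ has Frobenius norm $O(n^{1-k/2})$, yet a constant multiple of it magnetizes the system.

The upper bound needs a norm adapted to $\rho$. For Pauli strings $P$ and $Q$, write $P\supseteq Q$ if $P$ agrees with $Q$ on the support of $Q$. For $W=\sum_Pw_PP$ we define
\begin{equation}\label{eq:thermalnorm}
\partial_QW=\sum_{P\supseteq Q}w_P\,PQ,\qquad\qquad\norm{W}_\rho^2=\sum_{Q\ne I}\Tr[\rho\,\partial_QW]^2 .
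\end{equation}
At infinite temperature this is the Frobenius norm of a traceless $W$. In general it can be much larger. For $H_0=\sum_iZ_i$, constant $\beta$ and $W=\sum_{i<j}Z_iZ_j$, the ratio is of order $\sqrt n$.

We represent $\rho$ by weakly dependent classical distributions and prove a Bonami Lemma for them in terms of $\norm{W}_\rho$. The lemma is used twice. It shows that $\rho_W$ is close to $\rho$ when $\norm{W}_\rho$ is small. It also shows that two suitably sampled product states differ in energy by about $\norm{W}_\rho$, which an interference experiment detects.

Several ingredients here are borrowed. Cluster expansions for measured Gibbs states appear in \cite{DMNS15,YL23}. The decomposition of high-temperature Gibbs states into product stabilizer states is due to \cite{BLMT24}. Bounding polynomials of weakly dependent classical spins through their derivatives follows \cite{GSS19,AKPS19}. Energy differences between random product states are used for Frobenius certification in \cite{ST26}.

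\subsubsection{Certification at all temperatures}
Without any assumption on the target, the answer changes (see Theorems~\ref{thm:all} and~\ref{thm:forward}).

\begin{result}\label{res:all}
For every $\beta>0$,
\[
\sup_{H_0}T_k(H_0,\beta,\eps)=\Theta\left(\frac{\beta}{\log n}\Big(n^{k/2}+\frac{n^{\lfloor k/2\rfloor/2}}{\eps}\Big)\right).
\]
The lower bound is attained by an Ising target, which has $\norm{H_0}_{\op}\le1$ once $\beta$ exceeds a fixed polynomial in $n$.
\end{result}

The algorithm first makes sure that $\norm{W}_{\op}$ is at most a small multiple of $\log n$. It then tests the first two absolute moments of $W$ in $\rho$. These control the trace distance through the inequality
\[
\norm{\rho_W-\rho}_{\tr}\le\frac4g\Big(\Tr[\rho W^2]^{1/2}+e^{2g}\Tr[\rho|W|]\Big)\qquad\text{for }g\ge4\norm{W}_{\op}.
\]
The first moment is polynomially cheaper to test than the second. We can therefore take $g$ of order $\log n$, which produces the logarithm in Result~\ref{res:all}.

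\subsubsection{The value of time reversal}
The power of $n$ that multiplies $1/\eps$ in Result~\ref{res:all} is due to the direction of time (see Remark~\ref{rem:reverse}).

\begin{result}\label{res:reverse}
If $e^{-itH}$ can also be queried for $t<0$, then evolution time $O(\beta(n^{k/2}+1/\eps))$ suffices for every target. For Ising Hamiltonians and $\eps\le1/n$, this beats every forward-only algorithm by a factor $\Omega(\sqrt n/\log n)$ in the worst case.
\end{result}

Inverses are known to help for amplitude amplification \cite{TW25} and for certifying Hamiltonians with no locality promise \cite{GJW25,ELZ26}. They do not help for Frobenius certification of local Hamiltonians. Our lower bound uses perturbations $\lambda M$ with $M\succeq0$ and unknown $\lambda$. The hybrid argument \cite{BBBV97,FG98} bounds the rate of progress of an algorithm by the root mean square of $M$. For forward evolution, the boundedness of the Hilbert transform lets us replace this by the mean of $M$, which rules out a Grover speedup.

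\subsection{Discussion and Outlook}
At high temperature, certifying an Ising Gibbs state costs as little as certifying a single qubit. Three-body terms and low temperatures each bring back a dependence on $n$, at the rates given above. We optimize only the evolution time, and we leave three questions open.
\begin{enumerate}
\item The hard targets of Result~\ref{res:all} are densely coupled. What is $T_2(H_0,\beta,\eps)$ for lattice models at or below a critical temperature?
\item The algorithm for Result~\ref{res:all} prepares a purification of the known state $\rho$, which can be computationally hard. How much evolution time do gate-efficient algorithms need?
\item Can the tests be made tolerant, separating trace distance $\eps$ from $C\eps$, at the same cost?
\end{enumerate}

\section{Preliminaries}
We write $|P|$ for the weight of a Pauli string, $\tau=\Tr/2^n$ and $\norm{W}_{\bar F}=\tau[W^2]^{1/2}$. Logarithms are natural, and $m=\lfloor k/2\rfloor$. There are at most $100n^j$ Pauli strings of weight at most $j$, so Cauchy--Schwarz gives
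\begin{equation}\label{eq:opF}
\norm{W}_{\op}\le10\,n^{j/2}\norm{W}_{\bar F}\qquad\text{for $j$-local }W.
\end{equation}

\subsection{Gibbs states}
For Hermitian $A$ and $W$, let $\rho\propto e^{-A}$ and $\rho_W\propto e^{-A-W}$ be the normalized Gibbs states. The proof of \cite[Lemma 4]{BCE25} shows that
\begin{equation}\label{eq:lip}
\norm{\rho_W-\rho}_{\tr}\le2\norm{W}_{\op}.
\end{equation}
We denote the relative entropy by $D$. We use Pinsker's inequality $\norm{\rho-\sigma}_{\tr}^2\le2D(\rho\|\sigma)$, the convexity of $B\mapsto\Tr[e^B]$, and the Golden--Thompson inequality $\Tr[e^{B+C}]\le\Tr[e^Be^C]$. We also use the variational principle, by which $\rho_W$ minimizes $D(\omega\|\rho)+\Tr[\omega W]$ over all states $\omega$.

\subsection{Access via time evolution operator}
An algorithm may use ancillas, measure, adapt, and apply any $H$-independent operation between queries. It must be correct with probability at least $2/3$. Its cost is the largest total evolution time over all runs. As in \cite{BCE25,BCE26}, it is told an upper bound on $\norm{H}_{\op}$. The number of queries may depend on this bound, but the bound on the evolution time may not.

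\subsubsection{Trotterization}
We call $K$ \emph{simulable} if $K=\sum_ap_aU_a^\dagger(W\otimes I)U_a$ for finitely many known unitaries $U_a$ and weights $p_a\ge0$ with $\sum_ap_a=O(1)$. The unitaries $e^{itH_0}$ are known. So the Lie product formula implements $e^{-itK}$ to any accuracy with evolution time $O(\beta t)$. This is Hamiltonian reshaping \cite{HTFS23}. We analyze exact evolutions, with success probability $0.9$, and take the total Trotter error below $0.1$.

\subsubsection{The echo experiment}
Every experiment we make has the following form. The experiment $\Echo(K,\psi,T)$ prepares $\ket\psi$, applies $e^{-itK}$ for a uniformly random $t\in[0,T]$, and measures whether the state is still $\ket\psi$. It \emph{fires} if it is not. For simulable $K$ it costs $O(\beta T)$, and it never fires when $W=0$.

\begin{lemma}\label{lem:echo}
Let $\lambda,\lambda'$ be independent outcomes of measuring $K$ on $\ket\psi$. Then $\Echo(K,\psi,T)$ fires with probability at least $\frac17\,\E\min\{1,T^2(\lambda-\lambda')^2\}$.
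\end{lemma}
\begin{proof}
For fixed $t$ the probability is $\E[1-\cos(t(\lambda-\lambda'))]$. Average over $t$ and use $1-\frac{\sin x}x\ge\frac17\min\{1,x^2\}$.
\end{proof}

\subsection{Two known tools}
Let $\Omega$ be a finite set and $f:\Omega^n\to\mathbb R$. We write $\osc_if(s)$ for the largest difference between two values of $f$ at points that agree with $s$ outside coordinate $i$. Let $\mu$ be a positive distribution on $\Omega^n$. For $i\ne j$, its Dobrushin coefficient $c_{ij}$ is the largest total variation distance between the conditional laws of $s_i$ given two configurations of the other sites that differ only at $j$. We set $c_{ii}=0$.

The next theorem combines the logarithmic Sobolev inequality under Dobrushin's condition \cite{Mar19,SS20} with the moment bound that it implies \cite{GSS19}.

\begin{theorem}[\cite{Mar19,GSS19,SS20}]\label{thm:moments}
Suppose that all single-site conditional probabilities of $\mu$ are at least $1/12$, and that all row and column sums of $(c_{ij})$ are at most $1/2$. Then, for a universal constant $C_0$, every $f$ and every $p\ge2$,
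\[
\norm{f-\E_\mu f}_{L^p(\mu)}\le C_0\sqrt p\,\Big\|\Big(\sum_i(\osc_if)^2\Big)^{1/2}\Big\|_{L^p(\mu)}.
\]
\end{theorem}

One of the lower bounds uses first-order perturbation theory, in the following form.

\begin{lemma}[{\cite[Section 4]{BH17}}]\label{lem:pert}
Let $B\succeq0$ have all nonzero eigenvalues at least $1$, and let $V_0$ be an isometry onto its kernel. Let $C$ be Hermitian, $\zeta\in(0,1)$ and $\Lambda\ge C_1(1+\norm{C}_{\op})^2/\zeta$, for a universal constant $C_1$. Then there is an isometry $V$ onto an invariant subspace of $\Lambda B+C$ such that
\[
\norm{V-V_0}_{\op}\le\zeta,\qquad\norm{V^\dagger(\Lambda B+C)V-V_0^\dagger CV_0}_{\op}\le\zeta,
\]
and $\Lambda B+C\succeq\Lambda/2$ on the orthogonal complement.
\end{lemma}

\section{Certification at high temperature}

\subsection{A thermal Bonami Lemma}
Let $\Omega=\{\pm e_X,\pm e_Y,\pm e_Z\}\subset\mathbb R^3$. For $s\in\Omega^n$, let $\hat s_i\in\{\pm X_i,\pm Y_i,\pm Z_i\}$ be the Pauli matrix that corresponds to $s_i$, and let $\ket s$ be the product state with Bloch vectors $s_i$. For $s\in(\mathbb R^3)^n$ we write $s^P=\prod_{i:P_i\ne I}(s_i)_{P_i}$, so that $\bra sP\ket s=s^P$ on $\Omega^n$. For $\alpha\in(0,6]$ define
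\[
\mu_\alpha(s)=6^{-n}\Tr\Big[\rho\prod_i(I+\alpha\hat s_i)\Big].
\]
Summing over one site at a time gives
\begin{equation}\label{eq:mumoments}
\sum_s\mu_\alpha(s)\,s^P=(\alpha/3)^{|P|}\Tr[\rho P].
\end{equation}
The function $\mu_1(s)=3^{-n}\bra s\rho\ket s$ is the outcome distribution of a random Pauli measurement \cite{HKP20}. For $\alpha>1$ the function $\mu_\alpha$ can be negative, but not at high temperature.

\begin{lemma}\label{lem:cluster}
If $A$ is weak and $\alpha\in(0,6]$, then $\mu_\alpha$ is a positive distribution that satisfies the hypotheses of Theorem~\ref{thm:moments}.
\end{lemma}
\begin{proof}
For $S\subseteq[n]$, let $A_S$ be the sum of the terms of $A$ supported in $S$, and let
\[
\Xi_S(s)=\tau\Big[e^{-A_S}\prod_{i\in S}(I+\alpha\hat s_i)\Big].
\]
These functions are real, $\Xi_\emptyset=1$, and $\mu_\alpha$ is a positive multiple of $\Xi_{[n]}$. Call a word $(P_1,\dots,P_l)$ connected if the graph on $[l]$ that joins letters with overlapping supports is connected. For $\gamma\subseteq[n]$ put
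\[
z_\gamma(s)=\sum_{l\ge1}\frac{(-1)^l}{l!}\sum_{(P_1,\dots,P_l)}a_{P_1}\cdots a_{P_l}\;\tau\Big[P_1\cdots P_l\prod_{i\in\gamma}(I+\alpha\hat s_i)\Big],
\]
where the inner sum runs over the connected words whose supports have union $\gamma$.

Fix $i\in S$ and expand $e^{-A_S}$ into words. In each word, separate the connected component that touches $i$, if there is one. The other letters act on different qubits, so
\begin{equation}\label{eq:recursion}
\Xi_S=\Xi_{S\setminus\{i\}}+\sum_{\gamma:\,i\in\gamma\subseteq S}z_\gamma\,\Xi_{S\setminus\gamma}.
\end{equation}

We measure functions on $\Omega^n$ in the submultiplicative norm $\norm{u}_*=\norm{u}_\infty+\sum_j\norm{\osc_ju}_\infty$. The function $z_\gamma$ depends only on the sites of $\gamma$, so $\norm{z_\gamma}_*\le3^{|\gamma|}\norm{z_\gamma}_\infty$. Each trace in its definition has modulus at most $7^{|\gamma|}$, and $|\gamma|\le kl$.

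A connected word that touches $i$ has a spanning tree rooted at a letter that touches $i$. There are $l^{l-1}$ rooted trees on $[l]$. For each tree, summing $|a_{P_1}\cdots a_{P_l}|$ from the leaves to the root gives at most $(k\norm{A}_{\loc})^l$. As $l^{l-1}\le e^ll!$, we get
\begin{equation}\label{eq:polymer}
\sum_{\gamma\ni i}2^{|\gamma|}\norm{z_\gamma}_*\le\sum_{l\ge1}\big(ek\,42^k\norm{A}_{\loc}\big)^l\le\frac1{10}.
\end{equation}

We claim that $\Xi_S=(1+u_{S,i})\,\Xi_{S\setminus\{i\}}$ with $\norm{u_{S,i}}_*\le1/10$, and argue by induction on $|S|$. The ratio $\Xi_{S\setminus\gamma}/\Xi_{S\setminus\{i\}}$ is a product of $|\gamma|-1$ factors $(1+u_{S',j})^{-1}$ with $|S'|<|S|$. Each factor has norm at most $2$. So \eqref{eq:recursion} and \eqref{eq:polymer} prove the claim. In particular $\mu_\alpha>0$.

Write $u_i=u_{[n],i}$. The conditional law of $s_i$ is proportional to $1+u_i$, so its probabilities are at least $0.9/6.6>1/12$. Let $d_{ij}=d_{ji}$ be the largest mixed second difference of $\log\Xi_{[n]}$ in the coordinates $i$ and $j$. A change of $s_j$ multiplies each conditional probability of $s_i$ by at least $e^{-d_{ij}}$, so $c_{ij}\le d_{ij}$. Since $\Xi_{[n]\setminus\{i\}}$ does not depend on $s_i$,
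\[
\sum_{j\ne i}d_{ij}\le2\sum_j\norm{\osc_j\log(1+u_i)}_\infty\le\frac{2}{0.9}\cdot\frac1{10}<\frac12 .
\]
By the symmetry of $(d_{ij})$, this bounds both the row and the column sums.
\end{proof}

To a $k$-local $W$ we associate the polynomials
\[
f_\alpha(s)=\sum_Pw_P\,(3/\alpha)^{|P|}s^P .
\]
Thus $f_1$ is the classical shadow estimator of $W$, and $f_3(s)=\bra sW\ket s$. Let $\partial_Qf_\alpha$ be the derivative with respect to the variables that occur in $s^Q$. By \eqref{eq:mumoments},
\begin{equation}\label{eq:derivatives}
\E_{\mu_\alpha}[\partial_Qf_\alpha]=(3/\alpha)^{|Q|}\Tr[\rho\,\partial_QW].
\end{equation}

\begin{lemma}[Thermal Bonami Lemma]\label{lem:bonami}
Let $A$ be weak, $W$ be $k$-local, $\alpha\in\{1,3\}$ and $p\ge2$. Then
\[
\norm{f_\alpha-\Tr[\rho W]}_{L^p(\mu_\alpha)}=O\big(p^{k/2}\norm{W}_\rho\big).
\]
\end{lemma}
\begin{proof}
Write $f=f_\alpha$ and $G_j=(\sum_{|Q|=j}(\partial_Qf)^2)^{1/2}$, so that $G_{k+1}=0$. If $Q_i\ne I$, then $\partial_Qf$ does not depend on $s_i$. Otherwise it is affine in $s_i$, with gradient $(\partial_{QX_i}f,\partial_{QY_i}f,\partial_{QZ_i}f)$. Hence, pointwise and for $0\le j\le k$,
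\begin{equation}\label{eq:osc}
\sum_i(\osc_iG_j)^2\le\sum_{|Q|=j}\sum_i(\osc_i\partial_Qf)^2\le4(j+1)\,G_{j+1}^2 .
\end{equation}
Let $1\le j\le k$. Apply Theorem~\ref{thm:moments} with $p=2$ to each $\partial_Qf$ with $|Q|=j$, and sum over $Q$. By \eqref{eq:derivatives} and \eqref{eq:osc},
\[
\norm{G_j}_2^2\le9^k\norm{W}_\rho^2+O(\norm{G_{j+1}}_2^2).
\]
So $\norm{G_j}_2=O(\norm{W}_\rho)$ by downward induction. Applying the theorem to $G_j$ gives
\[
\norm{G_j}_p\le\norm{G_j}_2+O(\sqrt p\,\norm{G_{j+1}}_p),
\]
and therefore $\norm{G_j}_p=O(p^{(k-j)/2}\norm{W}_\rho)$. Finally $\E f=\Tr[\rho W]$, and $\norm{f-\E f}_p=O(\sqrt p\,\norm{G_1}_p)$ by \eqref{eq:osc} with $j=0$.
\end{proof}

The first consequence is that the norm \eqref{eq:thermalnorm} controls the Gibbs state.

\begin{lemma}\label{lem:stablehigh}
There is $c>0$, depending only on $k$, with the following property. If $A$ is weak and $W$ is $k$-local with $\norm{W}_\rho\le c\,n^{1-k/2}$, then $\norm{\rho_W-\rho}_{\tr}=O(\norm{W}_\rho)$.
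\end{lemma}
\begin{proof}
For a basis $b\in\{X,Y,Z\}^n$, let $W_b=\sum_sf_1(s)\proj s$, where $\ket s$ ranges over the $2^n$ states of that basis. This operator is the sum of $3^{|P|}w_PP$ over the strings $P$ that are diagonal in $b$. So $\E_bW_b=W$ for uniform $b$. By convexity and Golden--Thompson,
\[
\frac{\Tr[e^{-A-W}]}{\Tr[e^{-A}]}\le\E_b\frac{\Tr[e^{-A-W_b}]}{\Tr[e^{-A}]}\le\E_b\Tr[\rho\,e^{-W_b}]=\E_{\mu_1}[e^{-f_1}].
\]
Put $F=f_1-\Tr[\rho W]$, which has mean zero under $\mu_1$. Then
\begin{equation}\label{eq:relent}
D(\rho\|\rho_W)\le\log\E[e^{-F}]\le\tfrac12\E[F^2e^{|F|}]\le\tfrac12\norm{F}_4^2\,\E[e^{2|F|}]^{1/2}.
\end{equation}
By Lemma~\ref{lem:cluster}, every point has probability at least $12^{-n}$, so $\norm{F}_\infty\le12\norm{F}_n$. Lemma~\ref{lem:bonami} now gives, for all $l\ge1$,
\[
\norm{F}_l=O\big(\min\{l,n\}^{k/2}\norm{W}_\rho\big)=O\big(l\,n^{k/2-1}\norm{W}_\rho\big)=O(cl).
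\]
As $l^l\le e^ll!$, we have $\E[e^{2|F|}]=1+\sum_{l\ge1}(2\norm{F}_l)^l/l!\le4$ for small enough $c$. So \eqref{eq:relent} is at most $\norm{F}_4^2=O(\norm{W}_\rho^2)$, and Pinsker's inequality finishes the proof.
\end{proof}

\subsection{Testing the thermal norm}
In the following subroutine, the reference state $\rho$ may be the Gibbs state of any weak Hamiltonian. It need not be related to $H_0$.

\begin{algorithm}[H]
\caption{Thermal norm test}\label{alg:high}
\begin{algorithmic}[1]
\Require A description of a weak Hamiltonian with Gibbs state $\rho$, and $\delta>0$
\For{a large enough constant number of rounds}
\State Sample $y\sim\mu_6$.
\State Obtain $s$ and $s'$ independently from $y$, by negating each $y_i$ with probability $1/4$.
\State Let $K$ be the average of $W$ over conjugation by the $2^n$ products of $\hat y_1,\dots,\hat y_n$.
\State If $s\ne s'$, run $\Echo\big(K,(\ket s+\ket{s'})/\sqrt2,\,2^k/\delta\big)$.
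\EndFor
\State \Return ``FAR'' if some experiment fired, and ``EQUAL'' otherwise.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:normtest}
Algorithm~\ref{alg:high} uses evolution time $O(\beta/\delta)$. It outputs ``EQUAL'' if $W=0$. It outputs ``FAR'' with probability at least $0.9$ if $\norm{W}_\rho\ge\delta$.
\end{lemma}
\begin{proof}
\textbf{Correctness analysis.} The operator $K$ is the diagonal part of $W$ in the basis that contains $\ket s$ and $\ket{s'}$. These two states are therefore eigenvectors of $K$, with energy difference $\Gamma=f_3(s)-f_3(s')$. Since $\mu_\alpha$ is affine in each site, both $s$ and $s'$ have law $\mu_3$. Lemma~\ref{lem:bonami} gives $\E[\Gamma^4]=O(\norm{W}_\rho^4)$.

Next we bound $\E[\Gamma^2]=2\,\E\Var(f_3(s)\mid y)$ from below. Write $s_i=y_i/2+\xi_iy_i$, where the $\xi_i$ are independent with mean $0$ and variance $3/4$. Expand $f_3$ around $y/2$. For each support there is exactly one $Q$ with $y^Q\ne0$, so
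\[
\Var(f_3(s)\mid y)=\sum_{Q\ne I}(3/4)^{|Q|}\,\mathbf 1[y^Q\ne0]\,\big((\partial_Qf_3)(y/2)\big)^2 .
\]
Summing $(I+6\hat y_i)/6$ over the two signs of one axis gives $I/3$. So the event $y^Q\ne0$ has probability $3^{-|Q|}$ and is independent of the sites outside the support of $Q$. The variable $(\partial_Qf_3)(y/2)$ depends only on those sites, and by \eqref{eq:mumoments} its mean is $\Tr[\rho\,\partial_QW]$. By Jensen's inequality, $\E[\Gamma^2]\ge2\cdot4^{-k}\norm{W}_\rho^2$.

The Paley--Zygmund inequality now gives $|\Gamma|\ge2^{-k}\norm{W}_\rho$ with probability $\Omega(1)$. If this happens and $\norm{W}_\rho\ge\delta$, then the experiment fires with probability at least $1/14$, by Lemma~\ref{lem:echo}.

\textbf{Complexity analysis.} There are $O(1)$ experiments, each of cost $O(\beta/\delta)$.
\end{proof}

\begin{theorem}\label{thm:high}
If $\beta H_0$ is weak, then $T_k(H_0,\beta,\eps)=O(\beta(n^{k/2-1}+1/\eps))$.
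\end{theorem}
\begin{proof}
By Lemma~\ref{lem:stablehigh}, there is $\delta=\Omega(\min\{\eps,n^{1-k/2}\})$ such that $\norm{\rho_W-\rho}_{\tr}\ge\eps$ implies $\norm{W}_\rho\ge\delta$. Run Algorithm~\ref{alg:high} with this $\delta$.
\end{proof}

\section{Certification at all temperatures}
We now drop all assumptions on $H_0$. The following inequality replaces Lemma~\ref{lem:stablehigh}.

\begin{lemma}\label{lem:stableall}
Let $A$ and $W$ be Hermitian, and let $g>0$ satisfy $g\ge4\norm{W}_{\op}$. Put $a_1=\Tr[\rho|W|]$ and $a_2=\Tr[\rho W^2]^{1/2}$. Then
\[
\norm{\rho_W-\rho}_{\tr}\le4(a_2+e^{2g}a_1)/g .
\]
\end{lemma}
\begin{proof}
Shift $A$ so that $\rho=e^{-A}$. Let $\sigma=e^{-A-W}$, $x=\norm{\sigma-\rho}_{\tr}$ and $L=\norm{W}_{\op}$. Normalizing $\sigma$ moves it by $|\Tr[\sigma]-1|\le x$, so $\norm{\rho_W-\rho}_{\tr}\le2x$.

By Duhamel's formula, $\rho-\sigma=\int_0^1h(u)\,du$, where $h(z)=\sigma^zW\rho^{1-z}$. Cauchy--Schwarz and the triangle inequality give
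\begin{align*}
\norm{h(0)}_{\tr},\ \norm{h(1)}_{\tr}&\le a_2+Lx=:p,\\
\norm{h(1/2)}_{\tr}\le\big(\Tr[\sigma|W|]\Tr[\rho|W|]\big)^{1/2}&\le\big((a_1+Lx)a_1\big)^{1/2}=:q .
\end{align*}
The trace norm of $h(z)$ depends only on the real part of $z$. By the three-lines theorem, for $u\in[0,1/2]$,
\[
\norm{h(u)}_{\tr},\ \norm{h(1-u)}_{\tr}\le p^{1-2u}q^{2u}\le e^{-2gu}(p+e^gq).
\]
Integrating gives $gx\le p+e^gq$. The AM--GM inequality gives $e^gq\le Lx/2+e^{2g}a_1$. Hence
\[
gx\le a_2+e^{2g}a_1+\tfrac32Lx\le a_2+e^{2g}a_1+\tfrac38gx,
\]
and the lemma follows.
\end{proof}

Testing the second moment would be cheap if $-W$ were simulable. We use a substitute. Let
\[
\overline W=3^k\,\E_{U\in\{X,Y,Z\}^{\otimes n}}[UWU]=3^k\sum_P(-1/3)^{|P|}w_PP,
\]
which is simulable. If $k$ is odd, the terms of weight $k$ cancel in $W+\overline W$. So $W+\overline W$ is $2m$-local for every $k$, and \eqref{eq:opF} gives
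\begin{equation}\label{eq:approxreverse}
\norm{W+\overline W}_{\op}\le10(1+3^k)\,n^m\norm{W}_{\bar F}.
\end{equation}
We fix the parameters
\begin{gather*}
g=\frac{\log n}8,\qquad\delta_0=\frac g{80\,(n^{k/2}+n^{m/2}/\eps)},\qquad\delta_1=\frac{g\eps}{8n^{1/4}},\qquad\delta_2=\frac{g\eps}8,\\
L=10\,n^{k/2}\delta_0,\qquad\ell=10(1+3^k)\,n^m\delta_0,\qquad b_j=2^{j-1}\delta_1 .
\end{gather*}
Let $R$ be the least positive integer with $b_R>2L$. Let $\ket\psi$ be a purification of $\rho$, and let $S=2\proj\psi-I$. The constants in the numbers of repetitions below are taken large enough.

\begin{algorithm}[H]
\caption{Gibbs state certification at any temperature}\label{alg:all}
\begin{algorithmic}[1]
\Require A description of $H_0$, and $\beta,\eps$
\State Run Algorithm~\ref{alg:high} with reference state $I/2^n$ and $\delta=\delta_0$.
\State For $j=0,\dots,R-1$, run $\Echo(W,\psi,1/b_j)$ a total of $O(2^jR)$ times.
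\State For $K=W+\overline W$ and for $K=W+S\overline WS$, run $\Echo(K,\psi,1/(\delta_2+\ell))$ a total of $O((\delta_2+\ell)^2/\delta_2^2)$ times.
\State \Return ``FAR'' if some experiment fired, and ``EQUAL'' otherwise.
\end{algorithmic}
\end{algorithm}

Step 1 tests the Frobenius norm, so the algorithm of \cite{BCE26} could be used there instead.

\begin{theorem}\label{thm:all}
For every $k$-local $H_0$ and every $\beta>0$, Algorithm~\ref{alg:all} certifies the Gibbs state with evolution time $O(\beta(n^{k/2}+n^{m/2}/\eps)/\log n)$.
\end{theorem}
\begin{proof}
\textbf{Correctness analysis.} If $W=0$, nothing fires. Suppose that $\norm{\rho_W-\rho}_{\tr}\ge\eps$. If $\norm{W}_{\bar F}\ge\delta_0$, then Step 1 fires with probability at least $0.9$. Otherwise \eqref{eq:opF} and \eqref{eq:approxreverse} give
\[
\norm{W}_{\op}\le L\le g/8,\qquad\norm{W+\overline W}_{\op}\le\ell .
\]
Apply Lemma~\ref{lem:stableall} to the centered operator $W-\Tr[\rho W]I$, whose norm is at most $g/4$. As $e^{2g}=n^{1/4}$, its moments satisfy $a_1\ge\delta_1$ or $a_2\ge\delta_2$.

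Suppose that $a_1\ge\delta_1$. Let $x=|\lambda-\lambda'|$ for two independent outcomes of measuring $W$ on $\rho$. Then $\E x\ge a_1$ by Jensen's inequality. Since $x\le2L<b_R$,
\[
x\le\delta_1/2+\sum_{j<R}2b_j\mathbf 1[x\ge b_j].
\]
So $\Pr[x\ge b_j]\ge1/(2^{j+1}R)$ for some $j<R$. By Lemma~\ref{lem:echo}, Step 2 fires with probability at least $0.9$.

Suppose that $a_2\ge\delta_2$. Let $\Pi=I-\proj\psi$, so that $\norm{\Pi W\psi}=a_2$. Write operators in block form with respect to $\psi$ and its orthogonal complement. Conjugation by $S$ negates the off-diagonal blocks. So both operators $K$ in Step 3 have the diagonal blocks of $W+\overline W$, and their vectors $\Pi K\psi$ are $\Pi W\psi\pm\Pi\overline W\psi$. For one of the two, $v:=\norm{\Pi K\psi}\ge a_2\ge\delta_2$.

This $K$ has $\norm{K}_{\op}\le v+\ell$, and its outcomes on $\psi$ satisfy $\E(\lambda-\lambda')^2=2v^2$. By Lemma~\ref{lem:echo}, each experiment fires with probability at least
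\[
\frac{2v^2}7\min\Big\{\frac1{(\delta_2+\ell)^2},\frac1{4(v+\ell)^2}\Big\}\ge\frac{\delta_2^2}{14(\delta_2+\ell)^2}.
\]
So Step 3 fires with probability at least $0.9$.

\textbf{Complexity analysis.} Step 1 costs $O(\beta/\delta_0)$, which is the claimed bound. We have $L/\delta_1\le n^{k/2+1/4}$, so $R=O(\log n)$. Thus Step 2 costs $O(\beta R^2/\delta_1)=O(\beta\sqrt n/(g\eps))$, which suffices because $m\ge1$. Finally, $\ell=O(n^{m/2}g\eps)$, so Step 3 costs $O(\beta(\delta_2+\ell)/\delta_2^2)=O(\beta n^{m/2}/(g\eps))$.
\end{proof}

\begin{remark}\label{rem:reverse}
With time reversal we may take $\overline W=-W$ and $\ell=0$. Choose $g=1$, $\delta_0=1/(80n^{k/2})$ and $\delta_2=\eps/34$, and omit Step 2. If $\norm{W}_{\bar F}<\delta_0$, then Lemma~\ref{lem:stableall} and $a_1\le a_2$ give $\norm{\rho_W-\rho}_{\tr}\le34a_2$. The proof above then yields evolution time $O(\beta(n^{k/2}+1/\eps))$. Together with Theorem~\ref{thm:forward}, this proves Result~\ref{res:reverse}.
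\end{remark}

\section{Lower bounds}
Consider a correct algorithm with evolution time $\beta T$. Purify its measurements and random choices. Pad each branch with queries on a dummy register, so that it lasts exactly $\beta T$. Let $\psi_W(t)$ be the direct sum, over all branches, of the states after accumulated evolution time $\beta t$, and let $\psi_W=\psi_W(T)$. The operations between queries are isometries that do not depend on $W$. So the Schr\"odinger equation gives
\begin{equation}\label{eq:overlap}
\langle\psi_W|\psi_{W'}\rangle=1+i\int_0^T\bra{\psi_W(t)}(W-W')\ket{\psi_{W'}(t)}\,dt .
\end{equation}
Multiples of the identity change only a global phase, so in this section $A$ and $W$ need not be traceless. Two states that can be told apart with probability $2/3$ have overlap at most $\sqrt{8/9}$. Hence
\begin{equation}\label{eq:distinguish}
\norm{\rho_W-\rho}_{\tr}\ge\eps\quad\Longrightarrow\quad|1-\langle\psi_W|\psi_0\rangle|\ge1/18 .
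\end{equation}

\subsection{Planted perturbations}
The bounds of this subsection also hold with time reversal, which only changes the sign of the integrand in \eqref{eq:overlap} during backward queries.

\begin{lemma}\label{lem:plant}
Let $M$ be a random $k$-local Hamiltonian with $\norm{M}_{\op}\le1$ and $\norm{\E[M^2]}_{\op}\le q\le1/32$. Suppose that for every value of $M$ there is a state $\omega$ with $\Tr[\omega M]=1$ and $D(\omega\|\rho)\le d$. Then $T\ge1/(144\,d\sqrt q)$.
\end{lemma}
\begin{proof}
Let $W=-4dM$. The variational principle gives $-4d\Tr[\rho_WM]\le d-4d$, so $\Tr[\rho_WM]\ge3/4$. On the other hand $\E(\Tr[\rho M])^2\le q$, so $\Tr[\rho M]\le1/4$ with probability at least $1/2$. In that case $\norm{\rho_W-\rho}_{\tr}\ge1/2$. By \eqref{eq:overlap} and \eqref{eq:distinguish},
\[
\frac1{36}\le\int_0^T\E\norm{W\psi_0(t)}\,dt\le4d\sqrt q\,T.\qedhere
\]
\end{proof}

Our hard targets store the rows of a Hadamard matrix. Let $r$ be a power of two, and let $u_1,\dots,u_r\in\{\pm1\}^r$ be pairwise orthogonal. On $r$ \emph{data} qubits define
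\begin{equation}\label{eq:hadamard}
M_a=\frac1r\sum_{i=1}^ru_{a,i}Z_i,\qquad\text{so that}\qquad\sum_{a=1}^rM_a^2=I
\end{equation}
by Parseval's identity.

\begin{theorem}\label{thm:lower}
The following bounds hold, where in (b) and (c) we assume that $n$ is large in terms of $k$.
\begin{enumerate}
\item[(a)] If $\beta\norm{H_0}_{\loc}\le1/8$, then $T_k(H_0,\beta,\eps)\ge\beta/(36\eps)$.
\item[(b)] Every $H_0$ satisfies $T_k(H_0,\beta,\eps)=\Omega\big(\beta n^{k/2}/(n+\beta\norm{H_0}_{\op})\big)$.
\item[(c)] Some Ising $H_0$ with $\beta\norm{H_0}_{\op}\le n^{O(1)}$ satisfies $T_k(H_0,\beta,\eps)=\Omega(\beta n^{k/2}/\log n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) For $x\in[0,1/8]$, let $\langle\cdot\rangle_x$ be the expectation in the Gibbs state of $A+xZ_1$, and let $p_i$ be the eigenvalues of that state. In its eigenbasis,
\[
-\frac d{dx}\langle Z_1\rangle_x=\sum_{i,j}|(Z_1)_{ij}|^2\frac{p_i-p_j}{\log p_i-\log p_j}-\langle Z_1\rangle_x^2 ,
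\]
where the fraction is read as $p_i$ if $p_i=p_j$. The fraction is at least
\[
\sqrt{p_ip_j}\ \ge\ \frac{p_i+p_j}2-\frac18(p_i-p_j)(\log p_i-\log p_j).
\]
So the sum is at least $1-\frac14\langle Z_1AZ_1-A\rangle_x\ge15/16$. Deleting all terms that act on the first qubit makes the expectation of $Z_1$ vanish. Hence \eqref{eq:lip} gives $|\langle Z_1\rangle_x|\le1/2$, and the derivative has modulus at least $1/2$. Thus $W=2\eps Z_1$ satisfies $\norm{\rho_W-\rho}_{\tr}\ge\eps$. By \eqref{eq:overlap} and \eqref{eq:distinguish}, $2\eps T\ge1/18$.

(b) Let $M=(\frac1n\sum_iv_iZ_i)^k$ for uniform $v\in\{\pm1\}^n$. Then $\E[M^2]\preceq(2k/n)^kI$ by Khintchine's inequality. Let $\omega$ be the basis state in which $Z_i=v_i$ for all $i$. It satisfies $\Tr[\omega M]=1$ and $D(\omega\|\rho)\le n+2\norm{A}_{\op}$. Apply Lemma~\ref{lem:plant}.

(c) Let $r$ be the largest power of two with $2kr\le n$. We use $k$ blocks. Each has $r$ data qubits and $r$ \emph{selector} qubits, the latter with occupation operators $N_a=\proj1_a$. On each block put
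\[
B=\Big(\sum_aN_a-I\Big)^2+\sum_i\Big(Z_i-\sum_au_{a,i}N_a\Big)^2 .
\]
This Hamiltonian is $2$-local and diagonal, with nonnegative integer entries. It vanishes exactly when a single selector $a$ is occupied and the data spell $u_a$. Let $A$ be $n$ times the sum of the $k$ copies of $B$. Its partition function on the qubits in use is at most $r^k+2^ne^{-n}\le2r^k$.

Let $M=M_{a_1}\otimes\dots\otimes M_{a_k}$ for uniform $a_1,\dots,a_k$. By \eqref{eq:hadamard}, $\E[M^2]=r^{-k}I$. Let $\omega$ be the ground state with these labels, maximally mixed on the unused qubits. Then $\Tr[\omega M]=1$ and $D(\omega\|\rho)\le\log(2r^k)$. Apply Lemma~\ref{lem:plant}.
\end{proof}

A weak $A$ has $\norm{A}_{\op}\le n$. So parts (a) and (b) complete the proof of Result~\ref{res:high}, with (a) alone covering bounded $n$.

\subsection{Forward evolution}
The next lemma is the only place where the direction of time enters. Its proof is in the spirit of the Kato--Putnam theory of positive commutators.

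\begin{lemma}\label{lem:causal}
If $M\succeq0$ and all queries are forward, then for every bounded interval $\mathcal I\subset(0,\infty)$,
\[
\int_{\mathcal I}\frac{|1-\langle\psi_{\lambda M}|\psi_0\rangle|^2}{\lambda^2}\,d\lambda\le2\pi\int_0^T\bra{\psi_0(t)}M\ket{\psi_0(t)}\,dt .
\]
\end{lemma}
\begin{proof}
Let $\xi_\lambda$ be the function $t\mapsto M^{1/2}\psi_{\lambda M}(t)$, viewed as a vector in $L^2([0,T])$. Then \eqref{eq:overlap} reads
\begin{equation}\label{eq:gram}
\langle\psi_{\lambda M}|\psi_{\nu M}\rangle-1=i(\lambda-\nu)\langle\xi_\lambda,\xi_\nu\rangle .
\end{equation}
Let $\varphi(\lambda)=\langle\xi_\lambda,\xi_0\rangle$ on $\mathcal I$, and $\varphi=0$ elsewhere. By \eqref{eq:gram}, we have to show that $\norm{\varphi}_2^2\le2\pi\norm{\xi_0}^2$.

Put $\xi=\int\varphi(\lambda)\xi_\lambda\,d\lambda$ and $q_\eta(x)=x/(x^2+\eta^2)$. By \eqref{eq:gram} and dominated convergence,
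\[
i\norm{\xi}^2=\lim_{\eta\to0}\iint\overline{\varphi(\lambda)}\varphi(\nu)\big(\langle\psi_{\lambda M}|\psi_{\nu M}\rangle-1\big)\,q_\eta(\lambda-\nu)\,d\lambda\,d\nu .
\]
The double integral equals $\langle\Phi,q_\eta*\Phi\rangle-\langle\varphi,q_\eta*\varphi\rangle$, where $\Phi(\lambda)=\varphi(\lambda)\psi_{\lambda M}$ has the same $L^2$ norm as $\varphi$. Convolution with $q_\eta$ is a Fourier multiplier of modulus at most $\pi$. So $\norm{\xi}^2\le2\pi\norm{\varphi}_2^2$ by Plancherel's theorem. Finally,
\[
\norm{\varphi}_2^2=\langle\xi,\xi_0\rangle\le\sqrt{2\pi}\,\norm{\varphi}_2\norm{\xi_0}.\qedhere
\]
\end{proof}

To exploit this we need a Gibbs state that responds to the root mean square of a positive perturbation. A coherent superposition of the $r$ Hadamard patterns does so. The patterns differ on many qubits, so we use a clock to tunnel between them. Let $\ket e=r^{-1/2}\sum_a\ket a\in\mathbb C^r$.

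\begin{lemma}\label{lem:block}
Let $r\ge2$ be a power of two, $g\ge1$ and $\zeta\in(0,1)$. There are a $2$-local Hamiltonian $A_1$ on $3r$ qubits, with norm polynomial in $r$, $g$ and $1/\zeta$, and an isometry $V$ from $\mathbb C^r$ onto an invariant subspace of $A_1$, such that:
\begin{enumerate}
\item[(i)] $\norm{V^\dagger A_1V-g(I-\proj e)}_{\op}\le\zeta$, and $A_1\succeq1/\zeta$ on the orthogonal complement;
\item[(ii)] $\norm{V^\dagger M_a^2V-\frac12\proj a-\frac1{2r}I}_{\op}\le\zeta$ for every $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use $r$ selector, $r$ clock and $r$ data qubits. Write $\ket a$ and $\ket j$ for the selector and clock states with a single $1$. An operator $\ket a\bra b$ on such states is the restriction of a $2$-local operator that conserves the number of ones, and of a $1$-local one if $a=b$. At the end we add to each of the two registers a large multiple of $(\text{number of ones}-1)^2$, which lifts all other sectors above $1/\zeta$. So we may work in the sector spanned by the states $\ket a\ket j$.

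Let $\theta_j=\pi j/(2r+2)$ for $j\in[r]$, and define the $2$-local operator
\[
B=\sum_{i=1}^r\Big(\sum_j\proj j\otimes\frac{I-\cos\theta_j\,X_i}{\sin\theta_j}-\sum_au_{a,i}\proj a\otimes Z_i\Big).
\]
For fixed $a$ and $j$, its $i$th summand has eigenvalues $0$ and $2/\sin\theta_j$. So $B\succeq0$ has gap at least $2$, and its kernel is the range of the isometry
\[
V_0\ket{a,j}=\ket a\ket j\bigotimes_{i=1}^r\Big(\cos\frac{\theta_j}2\,\ket++u_{a,i}\sin\frac{\theta_j}2\,\ket-\Big).
\]
Consider the hopping terms $K_{\rm c}=\sum_{j<r}(\ket{j+1}\bra j+\ket j\bra{j+1})$ on the clock and $K_{\rm s}=\sum_{a\ne b}\ket a\bra b$ on the selector. Two distinct patterns differ in $r/2$ positions, so
\[
V_0^\dagger K_{\rm c}V_0=\kappa_{\rm c}\,I\otimes K_{\rm c},\qquad V_0^\dagger K_{\rm s}V_0=K_{\rm s}\otimes\sum_j\cos^{r/2}(\theta_j)\proj j,
\]
where $\kappa_{\rm c}=\cos^r(\theta_1/2)\ge1/2$.

The matrix $K_{\rm c}$ is the adjacency matrix of a path. Its top eigenvalue $\lambda_{\rm c}$ is separated from the others by at least $r^{-2}$, and its top eigenvector is $\phi_j=\sqrt{2/(r+1)}\,\sin(2\theta_j)$. Let $\kappa_{\rm s}=\sum_j\phi_j^2\cos^{r/2}(\theta_j)$. The term $j=1$ shows that $\kappa_{\rm s}=\Omega(r^{-3})$. We set
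\[
A_1=\Lambda B+\Lambda'r^2\Big(\lambda_{\rm c}I-\frac{K_{\rm c}}{\kappa_{\rm c}}\Big)+C,\qquad C=g\Big(1-\frac1r\Big)I-\frac{g}{r\kappa_{\rm s}}K_{\rm s},
\]
choosing first $\Lambda'$ and then $\Lambda$ to be large enough polynomials.

Apply Lemma~\ref{lem:pert} to $B$, with accuracy $\zeta/4$. It gives an isometry $V_1$ with
\[
V_1^\dagger A_1V_1=\Lambda'B'+V_0^\dagger CV_0+\mathcal E,\qquad B'=r^2\,I\otimes(\lambda_{\rm c}I-K_{\rm c}),\qquad\norm{\mathcal E}_{\op}\le\zeta/4 .
\]
The kernel of $B'$ is the range of $V_0'\ket a=\ket a\ket\phi$. Since $K_{\rm s}=r\proj e-I$, the compression of $V_0^\dagger CV_0$ to this kernel is $g(I-\proj e)$. Apply Lemma~\ref{lem:pert} again, to $B'$ with perturbation $V_0^\dagger CV_0+\mathcal E$ and accuracy $\zeta/4$, and call the resulting isometry $V_2$. Then $V=V_1V_2$ satisfies (i), and $\norm{V-V_0V_0'}_{\op}\le\zeta/2$.

For (ii), note that $V_0^\dagger M_a^2V_0$ is diagonal. Its entry at $(b,j)$ is $\mathbf 1[a=b]\sin^2\theta_j+r^{-1}\cos^2\theta_j$. The reflection $j\mapsto r+1-j$ preserves $\phi$ and exchanges $\sin\theta_j$ with $\cos\theta_j$. So both squares average to $1/2$ under the weights $\phi_j^2$. As $\norm{M_a^2}_{\op}\le1$, this proves (ii).
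\end{proof}

\begin{theorem}\label{thm:forward}
For all $n$, $\beta$ and $\eps$ there is an Ising $H_0$ with $\beta\norm{H_0}_{\op}\le n^{O(1)}$ such that
\[
T_k(H_0,\beta,\eps)=\Omega\big(\beta\,(n^{k/2}+n^{m/2}/\eps)/\log n\big).
\]
\end{theorem}
\begin{proof}
For bounded $n$, use Theorem~\ref{thm:lower}(a) with $H_0=0$. So assume that $n$ is large. Let $r$ be the largest power of two with $3mr\le n$, and put
\[
g=(m+3)\log r,\qquad\zeta=r^{-m-2},\qquad\lambda_0=6m\,(4\sqrt r)^mg\,\eps .
\]
If $2\lambda_0>g$, then $n^{m/2}/\eps=O(n^m)=O(n^{k/2})$, and Theorem~\ref{thm:lower}(c) applies. So assume that $2\lambda_0\le g$. By Theorem~\ref{thm:lower}(c) again, it is enough to find a target with $T=\Omega(n^{m/2}/(\eps\log n))$, and to take the harder of the two targets.

Let $A$ be the sum of $m$ copies of the Hamiltonian $A_1$ of Lemma~\ref{lem:block}, on disjoint blocks. The unused qubits factor out of all Gibbs states below, and we ignore them. For $\mathbf a\in[r]^m$ let $M_{\mathbf a}=M_{a_1}^2\otimes\dots\otimes M_{a_m}^2$. These operators are $k$-local and positive semidefinite, and they sum to $I$.

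\textbf{The Gibbs state moves.} In each block, the complement of the range of $V$ contributes at most $2^{3r}e^{-1/\zeta}\le\zeta$ to the partition function. Also $re^{-g}=\zeta$. So Lemma~\ref{lem:block}(i) and \eqref{eq:lip} give
\[
\norm{\rho-\proj\chi}_{\tr}=O(\zeta),\qquad\text{where }\ket\chi=(V\ket e)^{\otimes m}.
\]
Let $\ket{e_a}$ be the normalized component of $\ket a$ orthogonal to $\ket e$, and let $\ket{\chi'}=\bigotimes_lV\ket{e_{a_l}}$. Then $\chi'$ is orthogonal to $\chi$. By Lemma~\ref{lem:block}(ii),
\[
|\bra{e_a}V^\dagger M_a^2V\ket e|\ge\frac12\sqrt{\frac{1-1/r}r}-\zeta\ge\frac1{3\sqrt r}.
\]
For $W=\lambda M_{\mathbf a}$ with $\lambda\in[\lambda_0,2\lambda_0]$, it follows that
\[
|\bra{\chi'}[W,\rho]\ket\chi|\ge\lambda\big((3\sqrt r)^{-m}-O(\zeta)\big)\ge\lambda\,(4\sqrt r)^{-m}.
\]
Each Gibbs state commutes with its own Hamiltonian, so $[W,\rho]=[A+W,\rho-\rho_W]$. The vectors $(A+W)\chi$ and $(A+W)\chi'$ have norm at most $m(g+1)+\lambda\le3mg$. Therefore
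\[
\lambda\,(4\sqrt r)^{-m}\le6mg\,\norm{\rho_W-\rho}_{\tr},
\]
and $\norm{\rho_W-\rho}_{\tr}\ge\eps$ by the choice of $\lambda_0$.

\textbf{The perturbation is hard to detect.} By \eqref{eq:distinguish} and Lemma~\ref{lem:causal} with $\mathcal I=[\lambda_0,2\lambda_0]$, every $\mathbf a$ satisfies
\[
\frac1{18^2\cdot2\lambda_0}\le2\pi\int_0^T\bra{\psi_0(t)}M_{\mathbf a}\ket{\psi_0(t)}\,dt .
\]
Sum this over the $r^m$ values of $\mathbf a$. The right-hand sides add up to $2\pi T$. So $T=\Omega(r^m/\lambda_0)=\Omega(n^{m/2}/(\eps\log n))$.
\end{proof}

Theorems~\ref{thm:all} and~\ref{thm:forward} together prove Result~\ref{res:all}.

\end{document}
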